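# Minimax Rates for Pointwise Convex Aggregation in CRPS Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise CRPS learning combines $K$ quantile forecasts with weights that depend on the probability level. Berrisch and Ziel bound the cumulative excess risk over the best convex weight function by a multiple of $\sqrt{t\log K}\log\log t$. We show that the square-root rate can be beaten. For bounded experts we determine the minimax rate up to universal constants, for all $K$, all $t$ and every lower bound $\gamma\in[0,1/4]$ on the conditional density. Without a density assumption, the rate is $(Kt)^{1/3}$ as soon as $t\ge K^2$. One procedure attains all the rates without knowing $t$ or $\gamma$. A perturbed quantile regression attains $(Kt)^{1/3}$ also for unbounded experts, such as Gaussian and Student-t forecasts.

## 1 Introduction

A forecaster that is good in the tails of a distribution need not be good in its center. Berrisch and Ziel (2023) therefore combine quantile forecasts with weights that depend on the level, and assess the result by the continuous ranked probability score (CRPS). Their Theorem 1 applies the Bernstein online aggregation (BOA) of Wintenberger (2017) at every level. It bounds the cumulative excess risk over the best convex weight function by a multiple of $\sqrt{t\log K}\log\log t$. If the conditional density is at least $\gamma$, it bounds the excess over the best expert at each level by a multiple of $(\log K+\log\log t)/\gamma$.

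The faster rates that we know of need curvature or a different benchmark. Wintenberger (2021) proves logarithmic bounds under stochastic exp-concavity, which correspond to $(K/\gamma)\log t$ at a fixed level. V'yugin and Trunov (2019) and Dhanuka et al. (2026) compete with one expert or one mixture of distribution functions, so their weights do not vary with the level. Kim et al. (2026) compete with every expert at every level for many losses at once, at a square-root rate. The closest cube-root result is that of Okoroafor (2026). It concerns binary outcomes and a finite class whose member may depend on the learner's prediction.

This paper contributes as follows.

i) We determine the minimax rate of pointwise convex aggregation in $K$, $t$ and $\gamma$ (Theorems 1 and 2). For fixed $K$ and no density assumption, the average excess risk falls from $t^{-1/2}\log\log t$ to $t^{-2/3}$.

ii) We show that the same procedure meets the selection bound without the $\log\log t$ term, with optimal dependence on $\gamma$.

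iii) We obtain the rate $(Kt)^{1/3}$ for unbounded experts. For regret, only linear programs are needed (Theorem 3).

Section 2 fixes the setting. Section 3 studies pooling across levels, which is the source of the gain. Section 4 presents the procedure and its optimality. Section 5 covers unbounded experts and implementation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Relevant Aspects of Pointwise Aggregation

### 2.1 Notation

The target $Y_t$ is adapted to a filtration $(\mathcal F_t)$. Its conditional distribution function $F_t$ given $\mathcal F_{t-1}$ has a finite mean. There are $K\ge2$ experts. Their quantile forecasts $\hat X_t(p)\in\mathbb R^K$, $p\in(0,1)$, are predictable and jointly measurable. A procedure sees $\hat X_1,\dots,\hat X_t$ and $Y_1,\dots,Y_{t-1}$ and issues a distribution function $\tilde F_t$.

We write $\Delta$ for the simplex in $\mathbb R^K$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R)$, and $1_y(u)=1\{y\le u\}$. Constants $c,C>0$ are universal unless stated otherwise. For a bounded measurable $M$ put
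$$\ell_p(q;M)=\int_0^q(M(u)-p)\,du,\qquad \mathcal S(F;M)=2\int_0^1\ell_p(F^{-1}(p);M)\,dp .$$
Up to terms free of the forecast, $\ell_p(q;1_y)$ is the quantile loss and $\mathcal S(F;1_y)$ is the CRPS. Taking $M=F_t$ gives their conditional expectations. For distribution functions with finite means, $\mathcal S(G;F)-\mathcal S(F;F)=\|G-F\|_2^2$.

### 2.2 Risk and the limits of level-by-level learning

The excess risk studied by Berrisch and Ziel is
$$\mathcal E_{t,\mathrm{conv}}=\sum_{i\le t}\mathcal S(\tilde F_i;F_i)-2\int_0^1\min_{w\in\Delta}\sum_{i\le t}\ell_p(w'\hat X_i(p);F_i)\,dp. \tag{1}$$
Restricting $w$ to the vertices of $\Delta$ defines $\mathcal E_{t,\min}$. Replacing $F_i$ by $1_{Y_i}$ in (1) defines the *regret*. For $\gamma\in[0,1]$ we use the following assumption.

**(A$_\gamma$)** All expert forecasts lie in $[0,1]$, and the conditional law of each $Y_t$ dominates $\gamma$ times Lebesgue measure on $[0,1]$.

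For $\gamma=0$ this places no restriction on $Y_t$.

BOA scored level by level cannot beat $\sqrt t$. Let $Y_t$ be uniform on $[1,2]$, and let a fair coin decide in each round whether two experts report $(0,1)$ or $(1,0)$. The loss is linear on $[0,1]$. Weights chosen before the coin is seen therefore match the average expert in expectation, while the better expert is ahead by order $\sqrt t$. The example also shows that the density bound in their theorem must be read on an interval containing the forecasts.

## 3 Fundamentals of Pooling Across Levels

### 3.1 The gain from pooling

A *randomized curve* is a measurable family $X=(X_p)_{p\in(0,1)}$ of random predictions with $\int\mathsf E|X_p|\,dp<\infty$. The symbols $\mathsf E$, $\mathsf P$ and $\mathsf{Var}$ refer to this auxiliary randomness only. The *pool* of $X$ is the distribution function
$$G(u)=\int_0^1\mathsf P(X_p\le u)\,dp.$$
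For a nonrandom curve, pooling is sorting. For a distribution function $F$ with finite mean, put $\omega(p,u)=|1\{p\le F(u)\}-\mathsf P(X_p\le u)|$ and
$$D(X,F)=2\int_0^1\mathsf E\int_{F^{-1}(p)}^{X_p}(F(u)-p)\,du\,dp=2\iint|F(u)-p|\,\omega(p,u)\,dp\,du. \tag{2}$$

**Proposition 1.** *For every bounded measurable $M$,*
$$2\int_0^1\mathsf E\,\ell_p(X_p;M)\,dp=\mathcal S(F;M)+D(X,F)+2\langle M-F,F-G\rangle. \tag{3}$$
*Moreover,*
$$D(X,F)=D(X,G)+\|F-G\|_2^2. \tag{4}$$

With $F=G$, identity (3) says that pooling lowers the loss by $D(X,G)\ge0$, whatever the outcome. That sorting does no harm is well known (Chernozhukov et al., 2010; Fakoor et al., 2023). We use the size of the gain.

### 3.2 Allocating levels to layers

Let $h_j=2^{-j}$, and let $X_0,\dots,X_J$ be randomized curves, called *layers*. An *allocation* is a measurable family of probability vectors $(c_0(p),\dots,c_J(p))$. The curve $X^c$ follows layer $j$ at level $p$ with probability $c_j(p)$. Its pool is $G^c$.

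**Proposition 2.** *Suppose that all layers take values in $[0,1]$ and that $X_J$ is nonrandom. For any $\lambda_0,\dots,\lambda_J>0$ there is an allocation with*
$$\int_0^1\sum_jc_j(p)\big(h_j\mathsf{Var}X_{j,p}+\lambda_j\big)\,dp\le D(X^c,G^c)+9\sum_jh_j\lambda_j. \tag{5}$$

Thus the gain from pooling pays for all the variance terms, and the price $\lambda_j$ of layer $j$ is reduced by a factor of order $h_j$.

## 4 Online Learning with Layers

### 4.1 A single layer

Fix a level $p$, a number $h\in(0,1]$ and an integer $m\ge1$. Put $\eta=h/12$, $q_i(w)=w'\hat X_i(p)$ and
$$\Delta_m=\{v\in\Delta:mv\in\mathbb Z^K\},\qquad H(m)=m\log(1+K/m)+K\log(1+m/K).$$
Then $|\Delta_m|\le\binom{K+m}{m}\le e^{H(m)}$. Round $i$ enters with a predictable weight $c_i\in[0,1]$. The layer uses exponentially weighted aggregation (EWA) twice.

* **Inner learners.** For each $a=(\nu,v)\in\Delta_m^2$, run EWA over the experts with rate $\eta/m$ and initial weights proportional to $\nu+\mathbf 1/m$. Let $q_i^a$ be its weighted average forecast and $g_i^a=1\{Y_i\le q_i^a\}-p$. Expert $k$ is charged $c_i[g_i^a+2\eta(q_i^a-q_i(v))]\hat X_{i,k}(p)$.
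* **Outer learner.** Run EWA over $a$ with rate $\eta$ and uniform initial weights. The layer's prediction $X_i$ is $q_i^a$, with $a$ drawn from the current weights. Learner $a$ is charged $c_i[\ell_p(q_i^a;1_{Y_i})-\eta(q_i^a-\mathsf EX_i)^2]$.

The grid comes from Maurey's argument, as used for least squares by Tsybakov (2003) and Gerchinovitz and Yu (2014). Local gradient learners under an outer EWA appear in Gaillard and Gerchinovitz (2015). Van der Hoeven et al. (2023) use negative quadratic terms to obtain bounds in probability.

**Proposition 3.** *Under (A$_0$) there is a random variable $S_t(p)>0$ with $\mathbb ES_t(p)\le e^{4H(m)}$ such that, for all $w\in\Delta$,*
$$2\sum_{i\le t}c_i\big[\mathsf E\ell_p(X_i;F_i)-\ell_p(q_i(w);F_i)\big]\le\frac{24}h\big(3H(m)+2\log S_t(p)\big)+h\sum_{i\le t}c_i\Big(\mathsf{Var}X_i+\frac1m\Big). \tag{6}$$

### 4.2 The procedure and its optimality

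The *layered forecaster* with parameters $(m_0,\dots,m_J)$ runs the layers $(h_j,m_j)$ at every level. In each round it takes four steps.

1. Replace the prediction of layer $J$ by its mean.
2. Choose an allocation satisfying (5) with $\lambda_j=2h_j/m_j$.
3. Issue $G^c$.
4. Update layer $j$ at level $p$ with weight $c_j(p)$.

The final procedure mixes such forecasters over their parameters, as specified in the Appendix. Define
$$\psi_t(K,\gamma)=\begin{cases}\min\big\{t,\sqrt{t\log(eK^2/t)}\big\},&t\le K^2,\\[2pt] (Kt)^{1/3},&K^2\le t\le K^2/\gamma^3,\\[2pt] \dfrac K\gamma\log\dfrac{et\gamma^3}{K^2},&t\ge K^2/\gamma^3,\end{cases}$$
with $1/0=\infty$.

**Theorem 1.** *There is a deterministic procedure, depending only on $K$, with the following property. Under (A$_\gamma$), for every $t\ge1$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\mathcal E_{t,\mathrm{conv}}\le C\big(\psi_t(K,\gamma)+x\min\{t^{1/3},1/\gamma\}\big).$$
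*In particular, $\mathbb E\mathcal E_{t,\mathrm{conv}}\le C\psi_t(K,\gamma)$. If $\gamma>0$, then with probability at least $1-e^{-x}$,*
$$\mathcal E_{t,\min}\le C(\log K+x)/\gamma .$$

**Theorem 2.** *Let $K\ge2$, $t\ge1$ and $\gamma\in[0,1/4]$. For every procedure, randomized or not, there is a process satisfying (A$_\gamma$), with continuous nondecreasing expert curves, such that*
$$\mathbb E\mathcal E_{t,\mathrm{conv}}\ge c\,\psi_t(K,\gamma).$$
*The same bound holds for the expected regret. If $\gamma>0$ and $t\gamma^3\ge\log K$, there is also such a process with $\mathbb E\mathcal E_{t,\min}\ge c(\log K)/\gamma$.*

So the square-root rate is suboptimal whenever $K=o(\sqrt t)$. A density bound starts to help convex aggregation only after about $K^2/\gamma^3$ rounds.

## 5 Extensions and Implementation Remarks

### 5.1 Unbounded experts

Now assume only that
$$|\hat X_{t,k}(p)-\mu_t|\le\sigma_tb(p),\qquad b\ge1,\qquad \int_0^1b(p)^r\,dp<\infty\ \text{ for some } r>3/2. \tag{7}$$
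Here $b$ and $r$ are known, while $\mu_t$ and $\sigma_t>0$ are predictable and may be unknown. This covers Gaussian experts and Student-t experts with a fixed number of degrees of freedom above $3/2$, with time-varying locations and scales.

Let $Z\in[-1,1]^K$ have independent coordinates with density $\frac43\cos^4(\pi z/2)$. For $R>0$ choose, measurably,
$$w_t(p,z)\in\arg\min_{w\in\Delta}\ \sum_{i<t}\ell_p(w'\hat X_i(p);M_i)-R\,b(p)^rz'w. \tag{8}$$
Let $\tilde F_t$ be the pool of $X_{t,p}=w_t(p,Z)'\hat X_t(p)$.

**Theorem 3.** *Assume (7) and put $B_t=R+KR^{-2}\sum_{i\le t}\sigma_i^3$. The following hold with $C$ depending only on $r$ and $\int b^r$.*

*(i) If $M_i=1_{Y_i}$, the regret is at most $CB_t$ for every data sequence.*

*(ii) If $M_i=2\cdot1_{Y_i}-\tilde F_i$, then $\mathcal E_{t,\mathrm{conv}}\le C(B_t+xR/\sqrt K)$ with probability at least $1-e^{-x}$.*

If the $\sigma_i^3$ are bounded on average, $R=(Kt)^{1/3}$ gives the rate $(Kt)^{1/3}$. By Theorem 2, this is optimal for $t\ge K^2$.

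Rule (8) follows the perturbed leader (Kalai and Vempala, 2005). The monotonicity step in its analysis is related to Suggala and Netrapalli (2020). The choice in (ii) is a form of the shifted loss of van der Hoeven et al. (2023).

### 5.2 Implementation remarks

In case (i), one draw from $\tilde F_t$ requires a uniform level, a draw of $Z$ and one linear program. Reporting the empirical distribution of $n$ fresh draws raises the expected CRPS by $n^{-1}\int\tilde F_t(1-\tilde F_t)$. So $t^{2/3}$ linear programs per round preserve the rate in expectation.

In case (ii), problem (8) is not convex. The procedure of Theorem 1 uses exponentially large grids and a countable mixture. We make no claim of computational efficiency for these two.

## 6 Summary and Conclusion

A forecast that pools randomized predictions across levels can learn the best convex weight function faster than the square-root rate. For bounded experts and $\gamma\le1/4$, the minimax excess risk is of exact order $\psi_t(K,\gamma)$. The rate $(Kt)^{1/3}$ persists for unbounded experts under (7). The results are theoretical, and we have run no simulations. We leave open whether one polynomial-time procedure attains all three regimes.

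## Appendix

We use two standard facts.

**(E)** Run EWA with rate $\eta$ and initial weights $w_0$ on loss vectors $l_i$ whose range is at most $1/\eta$. Let $\bar l_i$ and $s_i^2$ be the mean and variance of $l_i$ under the current weights. Then for every probability vector $w$,
$$\sum_i(\bar l_i-w'l_i)\le \mathrm{KL}(w|w_0)/\eta+\eta\sum_is_i^2 .$$
This follows by telescoping the log-normalizer and using $e^{-z}\le1-z+z^2$ for $|z|\le1$.

**(H)** Let $\delta_i$ be martingale differences lying in predictable intervals of lengths $d_i$, and let $\lambda>0$. By Hoeffding's lemma, $\exp(\lambda\sum_{i\le t}\delta_i-\frac{\lambda^2}8\sum_{i\le t}d_i^2)$ has mean at most one. Hence $\sum\delta_i\le x/\lambda+\frac\lambda8\sum d_i^2$ with probability at least $1-e^{-x}$.

### Proof of Proposition 1

Since $F^{-1}(p)\le u$ if and only if $p\le F(u)$,
$$\mathsf E\ell_p(X_p;M)-\ell_p(F^{-1}(p);M)=\int(M(u)-p)\big(1\{p\le F(u)\}-\mathsf P(X_p\le u)\big)du .$$
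For $M=F$ the two factors have the same sign, which gives the second form in (2). In general, write $M-p=(F-p)+(M-F)$ and integrate over $p$. The second factor integrates to $F-G$, so (3) follows.

Now take $M=F$, and apply (3) once with reference distribution $F$ and once with $G$. This gives $\mathcal S(F;F)+D(X,F)=\mathcal S(G;F)+D(X,G)$, which is (4). ∎

### Proof of Proposition 2

Let $\mathcal D$ be the set of distribution functions of laws on $[0,1]$. It is convex, and compact in $L^2(0,1)$ by Helly's theorem. Fix $F\in\mathcal D$, and let $\mu$ be the law of $F(U)$ for $U$ uniform on $(0,1)$.

Call $p$ *$h$-good* if $\mu([p-s,p+s])\le s/h$ for all $s\ge0$. The Hardy–Littlewood inequality on the line states that $\{p:\sup_{s>0}\mu([p-s,p+s])/(2s)>\alpha\}$ has measure at most $2/\alpha$. So the levels that are not $h$-good have measure at most $4h$.

For $u\in[0,1]$, $F$ maps the open interval between $u$ and $F^{-1}(p)$ into the closed interval between $F(u)$ and $p$. If $p$ is $h$-good, it follows that $|u-F^{-1}(p)|\le|F(u)-p|/h$. Therefore, for $q\in[0,1]$,
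$$2\int_{F^{-1}(p)}^q(F(u)-p)\,du\ge h\,(q-F^{-1}(p))^2. \tag{9}$$

Assign $p$ to the first $j<J$ for which it is $h_j$-good, and to $J$ if there is none. Layer $j$ receives a set of measure at most $8h_j$. Write $P(c)$ for the left side of (5). By (9) and $\mathsf{Var}X_{J,p}=0$, this allocation satisfies
$$D(X^c,F)-P(c)\ge-8\sum_jh_j\lambda_j .$$

The left side is affine and $L^1$-continuous in $c$. By (4), it is convex and continuous in $F$, with minimum at $F=G^c$. Sion's (1958) theorem allows the exchange of supremum and minimum for a continuous concave–convex function on convex sets, one of which is compact. Thus
$$\sup_c\,[D(X^c,G^c)-P(c)]=\min_{F\in\mathcal D}\sup_c\,[D(X^c,F)-P(c)]\ge-8\sum_jh_j\lambda_j .$$
This proves (5). The objective on the left is $L^1$-Lipschitz in $c$. So we may take the first allocation satisfying (5) in a fixed dense sequence, which is a measurable choice. ∎

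### Proof of Proposition 3

Write $\ell_i=\ell_p(\cdot;1_{Y_i})$, $\bar\ell_i=\ell_p(\cdot;F_i)$, $V_i=\mathsf{Var}X_i$ and $n=\sum_{i\le t}c_i$. Let $\bar g_i^a=F_i(q_i^a)-p$, a subgradient of the convex function $\bar\ell_i$ at $q_i^a$. For $a\in\Delta_m^2$ and $u\in\Delta_m$ consider the martingale differences
$$c_i\big[\mathsf E(\bar\ell_i-\ell_i)(X_i)-(\bar\ell_i-\ell_i)(q_i^a)\big],\qquad c_i(\bar g_i^a-g_i^a)(q_i^a-q_i(u)).$$
In (H) we may take $d_i^2=c_i[V_i+(q_i^a-\mathsf EX_i)^2]$ for the first type and $d_i^2=c_i(q_i^a-q_i(u))^2$ for the second.

Let $S_t(p)$ be the sum of all the corresponding exponentials with $\lambda=\eta$, and put $\Lambda=\log S_t(p)$. Then $\mathbb ES_t(p)\le2e^{3H(m)}\le e^{4H(m)}$. On every path, each of these martingales is at most $\Lambda/\eta+\frac\eta8\sum d_i^2$.

*Outer learner.* Its loss is $2c_i$-Lipschitz in $q_i^a\in[0,1]$. By (E), for every $a$,
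$$\sum c_i[\mathsf E\ell_i(X_i)-\ell_i(q_i^a)]\le\frac{\log|\Delta_m^2|}\eta+5\eta\sum c_iV_i-\eta\sum c_i(q_i^a-\mathsf EX_i)^2 .$$
Adding the martingale bound of the first type gives
$$\sum c_i[\mathsf E\bar\ell_i(X_i)-\bar\ell_i(q_i^a)]\le\frac{\log|\Delta_m^2|+\Lambda}\eta+6\eta\sum c_iV_i. \tag{10}$$

*Inner learners.* Fix the data and $w\in\Delta$. Let $u\in\Delta_m$ be the frequency vector of $m$ independent draws from $w$. Then $q_i(u)$ has mean $q_i(w)$ and variance at most $1/(4m)$. Hence some $v\in\Delta_m$ satisfies $\sum c_i(q_i(v)-q_i(w))^2\le n/(4m)$.

Rounding gives $\nu\in\Delta_m$ with $w\le\nu+\mathbf 1/m$. The initial weights of $a=(\nu,v)$ then satisfy $\mathrm{KL}(w|w_0)\le\log(1+K/m)$. The losses of this learner have range at most $2c_i$. Using (E) and
$$2(q_i^a-q_i(v))(q_i^a-q_i(w))\ge(q_i^a-q_i(w))^2-(q_i(v)-q_i(w))^2,$$
we obtain
$$\sum c_ig_i^a(q_i^a-q_i(w))\le\frac{H(m)}\eta+\frac{5\eta n}{4m}-\eta\sum c_i(q_i^a-q_i(w))^2 .$$
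Averaging the martingale bound of the second type over the random $u$ gives
$$\sum c_i(\bar g_i^a-g_i^a)(q_i^a-q_i(w))\le\frac\Lambda\eta+\frac\eta8\sum c_i(q_i^a-q_i(w))^2+\frac{\eta n}{32m}.$$
By convexity, the last two displays imply
$$\sum c_i[\bar\ell_i(q_i^a)-\bar\ell_i(q_i(w))]\le\frac{H(m)+\Lambda}\eta+\frac{2\eta n}m.$$
Add (10), multiply by two and insert $\eta=h/12$. ∎

### Proof of Theorem 1

*Step 1: one layered forecaster.* Suppose that $h_J\le\gamma$ or $m_J=1$. In the first case $\bar\ell_i$ is $\gamma$-strongly convex on $[0,1]$, so in layer $J$
$$2\bar\ell_i(\mathsf EX_i)\le2\mathsf E\bar\ell_i(X_i)-h_JV_i.$$
In the second case we use Jensen's inequality and $V_i\le1/m_J$. Either way, (6) holds for the mean of layer $J$, with $\mathsf{Var}X_i+1/m$ replaced by $2/m_J$.

Sum these bounds over the layers with a common $w$, using $\sum_jc_j(p)=1$. Then optimize $w$ at each level and integrate. By (3) with $F=G^c$, and by (5),
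$$\mathcal E_{t,\mathrm{conv}}\le\sum_j\frac{24}{h_j}\Big(3H(m_j)+2\int_0^1\log S_{t,j}(p)\,dp\Big)+18\,t\sum_j\frac{h_j^2}{m_j}.$$
By the inequalities of Jensen and Markov, the $j$th integral is at most $4H(m_j)+x+(J-j+1)\log2$, except with probability $2^{j-J-1}e^{-x}$. Since $H\ge1$, with probability at least $1-e^{-x}$,
$$\mathcal E_{t,\mathrm{conv}}\le C\sum_{j\le J}2^j\Big(H(m_j)+\frac{n_j}{m_j}\Big)+C2^Jx,\qquad n_j=t8^{-j}. \tag{11}$$

*Step 2: selection forecasters.* For $J\ge0$, run the outer learner directly on the $K$ experts, with $h=h_J$ and $c_i=1$, and sort its means. The proof of (10) applies with $K$ in place of $|\Delta_m^2|$ and with only $K$ exponentials in $S_t(p)$. If $h_J\le\gamma$, strong convexity cancels the variance term. As in Step 1, with probability at least $1-e^{-x}$,
$$\mathcal E_{t,\min}\le C2^J(\log K+x). \tag{12}$$

*Step 3: the final procedure.* Give each layered forecaster the prior weight $2^{-J-2}\prod_j[m_j(m_j+1)]^{-1}$, and each selection forecaster the weight $2^{-J-2}$. These weights $\rho_1^\alpha$ sum to one. Let $F_i^\alpha$ denote the forecasts. We use the Prod update of Cesa-Bianchi et al. (2007):
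$$\tilde F_i=\sum_\alpha\rho_i^\alpha F_i^\alpha,\qquad r_i^\alpha=\langle\tilde F_i-1_{Y_i},\tilde F_i-F_i^\alpha\rangle,\qquad\rho_{i+1}^\alpha=\rho_i^\alpha(1+r_i^\alpha/4).$$
The weights keep total mass one because $\sum_\alpha\rho_i^\alpha r_i^\alpha=0$.

Fix $\alpha$ and put $d_i=\|\tilde F_i-F_i^\alpha\|_2$. All forecasts are supported on $[0,1]$, so $|r_i^\alpha|\le d_i\le1$, and $r_i^\alpha$ has range at most $d_i$ as a function of $Y_i$. From $\rho_{t+1}^\alpha\le1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum r_i^\alpha\le4\log(1/\rho_1^\alpha)+\tfrac14\sum d_i^2 .$$
Also, $\mathcal S(\tilde F_i;F_i)-\mathcal S(F_i^\alpha;F_i)=2\mathbb E[r_i^\alpha|\mathcal F_{i-1}]-d_i^2$. By (H) with $\lambda=2$, these differences sum to at most $8\log(1/\rho_1^\alpha)+x$, with probability at least $1-e^{-x}$.

Since $H(m)\ge\log(m+1)$, this cost is absorbed by the right sides of (11) and (12). After replacing $x$ by $x+\log2$, both bounds hold for the final procedure, for any fixed admissible parameters. Taking $\gamma/2<h_J\le\gamma$ in (12) proves the selection claim.

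*Step 4: choice of parameters.* If $t\le\log K$, then $\psi_t=t$ and the trivial bound $2t$ suffices. Otherwise define the increasing function
$$\phi(n)=\sqrt{n\log(eK^2/n)}\quad(n\le K^2),\qquad\phi(n)=K\log(en/K^2)\quad(n\ge K^2).$$
For $n\ge\log K$ we have $\phi(n)\ge\log K$, and some $m$ satisfies $H(m)+n/m\le C\phi(n)$:

* For $n\ge K^2$, take $m=\lceil n/K\rceil$ and use $H(m)\le K\log(e+em/K)$.
* For $n\le K^2$, take $m=\lceil\sqrt{n/\log(eK^2/n)}\,\rceil$ and use $H(m)\le m\log(e+eK/m)$.

Let $J$ be the first index with $h_J\le\gamma$ or $n_J\le8\log K$. Then $n_J>\log K$, $n_J\ge t\gamma^3/8$ and $2^J\le C\min\{t^{1/3},1/\gamma\}$. Choose $m_j$ as above for $n=n_j$. If $h_J>\gamma$, take $m_J=1$ instead, for which $H(1)+n_J\le C\log K\le C\phi(n_J)$.

The sum in (11) is then at most a constant times
$$\sum_{j\le J}2^j\phi(n_j)=(Kt)^{1/3}\sum_{j\le J}\chi(n_j/K^2),\qquad\chi(z)=\begin{cases}z^{1/6}\sqrt{\log(e/z)},&z\le1,\\ z^{-1/3}\log(ez),&z\ge1.\end{cases}$$
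For $a\ge1$ we have $\chi(z/a)\le\chi(1/a)\chi(z)$ if $z\le1$, and $\chi(az)\le\chi(a)\chi(z)$ if $z\ge1$. The $n_j$ form a geometric progression in $[t\gamma^3/8,t]$. Hence the last sum is always at most $C$. It is at most $C\chi(t/K^2)$ if $t\le K^2$, and at most $C\chi(t\gamma^3/K^2)$ if $t\gamma^3\ge K^2$. Together with the trivial bound, these are the three cases of $\psi_t$.

The bound in expectation follows by integrating the tail, since $\min\{t^{1/3},1/\gamma\}\le\psi_t$. ∎

### Proof of Theorem 2

*Step 1: the process.* Fix $h\in(0,1/4]$ with $h\ge\gamma$. Put $L=\lfloor1/(4h)\rfloor\ge1/(8h)$ and $p_j=\frac14+(2j-1)h$ for $1\le j\le L$. The windows $[p_j-h,p_j+h)$ are disjoint subsets of $[1/4,3/4]$. For $|s|\le1$ define a law on $[0,1]$ by
$$F_{j,s}(u)=p_j+h\big(u-\tfrac12-\tfrac s{16}\big),\qquad0\le u<1 .$$
It has density $h$ on $(0,1)$ and atoms of mass at least $1/4$ at both ends. Only the atoms depend on $s$. So its Fisher information for $s$ is at most $h^2/32$. Bounding the divergence by the chi-square distance gives $\mathrm{KL}(F_{j,s}|F_{j,s'})\le h^2(s-s')^2/32$.

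Draw $\theta_1,\dots,\theta_L\in\Delta$ independently from a prior specified below. In round $i$, draw a uniform index $j_i$ and a vector $\xi_i\in[-1,1]^K$, independently of each other and of the past, and reveal both. Put $s_i=\theta_{j_i}'\xi_i$ and draw $Y_i$ from $F_i=F_{j_i,s_i}$.

Let $\hat s_i$ be the posterior mean of $s_i$ before $Y_i$ is seen, and let $\tau(q)=\min\{1,8q,8(1-q)\}$. The experts are
$$\hat X_{i,k}(p)=q+\tfrac1{16}(\xi_{i,k}-\hat s_i)\tau(q),\qquad q=F_{j_i,\hat s_i}^{-1}(p).$$
They are continuous and nondecreasing, with values in $[0,1]$. They are functions of the revealed data, so they carry no further information.

*Step 2: reduction to estimation.* Let the comparator use $\theta_j$ on window $j$ and the first expert elsewhere. Put $\beta=(s_i-\hat s_i)/16$. Outside window $j_i$ we have $q\in\{0,1\}$ and $\tau(q)=0$. So the comparator reports $q+\beta\tau(q)$ at every level. This is the quantile function of some $F_i^*$.

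For $u\in(0,1)$ let $q_u$ be the largest solution of $q+\beta\tau(q)=u$. Then
$$F_i^*(u)-F_i(u)=F_{j_i,\hat s_i}(q_u)-F_{j_i,s_i}(u)=h\beta(1-\tau(q_u)).$$
This vanishes on $[1/4,3/4]$, because $|u-q_u|\le1/8$. Hence $\|F_i^*-F_i\|_2^2\le h^2\beta^2/2$.

The posterior mean of $F_i$ is $F_{j_i,\hat s_i}$, so every procedure has $\mathbb E\|\tilde F_i-F_i\|_2^2\ge h^2\mathbb E\beta^2$. Averaged over the prior, therefore,
$$\mathbb E\mathcal E_{t,\mathrm{conv}}\ge\frac{h^2}{512}\sum_{i\le t}\mathbb E(s_i-\hat s_i)^2. \tag{13}$$
Some value of $(\theta_j)$ does at least as badly as this average. Given that value, the comparator is a fixed weight function. So (13) also bounds the expected regret, and it bounds $\mathbb E\mathcal E_{t,\min}$ if the prior is supported on vertices.

*Step 3: $t\ge K^2$.* Let $d=\lfloor K/2\rfloor$. Take $\xi_i=(\varepsilon_i,-\varepsilon_i)$ with $\varepsilon_i$ uniform on $\{\pm1\}^d$, and $\theta_j=(\mathbf 1+\vartheta_j,\mathbf 1-\vartheta_j)/(2d)$. Pad both with a zero if $K$ is odd. The coordinates of $\vartheta_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

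Now $s_i=\vartheta_{j_i}'\varepsilon_i/d$. One round carries information at most $I=h^2/(32Ld^2)$ about each coordinate. The van Trees inequality bounds the Bayes squared error below by the reciprocal of the prior information plus the expected data information (Gill and Levit, 1995). Applied to each coordinate given the others, it yields
$$\mathbb E(s_i-\hat s_i)^2\ge\frac1{d(\pi^2+(i-1)I)} .$$
So the right side of (13) is at least
$$\frac{Ld}{16}\log\Big(1+\frac{tI}{\pi^2}\Big)\ge c\,\frac Kh\log\Big(1+\frac{th^3}{K^2}\Big).$$
The choice $h=\max\{\gamma,\frac14(K^2/t)^{1/3}\}$ gives the second and third cases of $\psi_t$.

*Step 4: $t\le K^2$, and selection.* For $1\le d\le K/2$, form $d$ disjoint blocks of $n=\lfloor K/d\rfloor$ experts. Let $\theta_j$ put mass $1/d$ on one index in each block, chosen uniformly and independently. Let $\xi_i$ be uniform on $\{\pm1\}^K$.

Changing one index of $\theta_j$ changes $s_i$ by at most $2/d$, and only if $j_i=j$. This costs a divergence of at most $h^2/(8Ld^2)\le h^3/d^2$ per round. Suppose $(i-1)h^3/d^2\le\frac18\log n$. Then any guess of that index in round $i$ errs with probability at least $1/5$, even given the other indices. This is Fano's inequality for $n\ge3$ and Pinsker's for $n=2$.

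Let $\varpi_l$ be the posterior distribution of the index of $\theta_{j_i}$ in block $l$. Since $\|\varpi_l\|_2^2\le\|\varpi_l\|_\infty$,
$$\mathbb E(s_i-\hat s_i)^2=d^{-2}\sum_l\mathbb E(1-\|\varpi_l\|_2^2)\ge\frac1{5d}$$
in these rounds. So the right side of (13) is at least $c\min\{th^2/d,\ (d/h)\log n\}$.

Taking $d=1$ and $h=\gamma$ proves the selection claim. For $t\le K^2$, put $\lambda=\log(eK^2/t)$, $h=1/4$ and $d=\max\{1,\lfloor\frac12\sqrt{t/\lambda}\rfloor\}$. Then $n\ge\max\{2,K/\sqrt t\}$, so $\log n\ge\lambda/4$. The bound becomes $c\min\{t,\sqrt{t\lambda}\}$. ∎

### Proof of Theorem 3

In Steps 1 and 2, the $M_i$ are arbitrary with $|M_i-p|\le3$, so the losses are $3$-Lipschitz. The $\tilde F_i$ are arbitrary distribution functions with finite means.

*Step 1: stability.* Fix $i$ and $p$. Put $R_p=Rb(p)^r$, $s=4/R_p$ and $f=\hat X_i(p)-\mu_i\mathbf 1$. Write $q(z)=w_i(p,z)'\hat X_i(p)$ and $q^+(z)=w_{i+1}(p,z)'\hat X_i(p)$. Adding the optimality inequalities of $w_{i+1}(p,z)$ and $w_i(p,z+sf)$ gives
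$$4\big(q^+(z)-q(z+sf)\big)\le3\,|q^+(z)-q(z+sf)| .$$
Hence $q^+(z)\le q(z+sf)$. In the same way, $q^+(z)$ and $q(z)$ both lie in $[q(z-sf),q(z+sf)]$.

The coordinates of $Z$ have scores $\zeta_k=2\pi\tan(\pi Z_k/2)$. These are symmetric, with $\mathsf E\zeta_k^2=(2\pi)^2/3$ and $\mathsf E\zeta_k^4=(2\pi)^4$. Thus $\mathsf E(f'\zeta)^4\le(2\pi\|f\|_2)^4$.

For a Borel set $A$ let $\alpha(v)=\mathsf P(Z+vf\in A)$. Hölder's inequality gives $|\alpha'|\le2\pi\|f\|_2\,\alpha^{3/4}$. So $\alpha(\pm s)^{1/4}$ differs from $\alpha(0)^{1/4}$ by at most
$$\epsilon=2\pi\sqrt K\sigma_ib(p)^{1-r}/R .$$
If $\alpha(0)^{1/4}\ge\epsilon$, then $|\alpha(s)-\alpha(-s)|\le16\epsilon\,\alpha(0)^{3/4}$. Otherwise this difference is at most $\min\{1,16\epsilon^4\}\le4\epsilon^2$.

Let $\omega$ be the function in (2) for $(X_i,\tilde F_i)$. Take for $A$ the set $\{q\le u\}$ or its complement, whichever has $\alpha(0)=\omega(p,u)$. Integrating over $u$ gives
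$$\mathsf E|q^+(Z)-q(Z)|\le\mathsf E[q(Z+sf)-q(Z-sf)]\le\int_{|u-\mu_i|\le\sigma_ib(p)}\big(16\epsilon\,\omega^{3/4}+4\epsilon^2\big)du. \tag{14}$$

*Step 2: pooling pays for instability.* On the domain in (14),
$$\epsilon\le\bar\epsilon(u):=2\pi\sqrt K\sigma_iR^{-1}\max\{1,|u-\mu_i|/\sigma_i\}^{1-r}.$$
Since $r>3/2$, we have $\int\bar\epsilon^2\le CK\sigma_i^3/R^2$.

For $\kappa>0$ and $\omega\in[0,1]$, the expression $\kappa\omega^{3/4}-\frac12|y|\omega$ is positive only if $\omega^{1/4}<2\kappa/|y|$. It is therefore at most $\kappa\min\{1,(2\kappa/|y|)^3\}$, whose integral over $y\in\mathbb R$ is $6\kappa^2$. Take $\kappa=48\bar\epsilon(u)$ and $y=\tilde F_i(u)-p$, and integrate over $p$ first. This yields
$$6\int_0^1\mathsf E|q^+-q|\,dp\le\tfrac12D(X_i,\tilde F_i)+CK\sigma_i^3/R^2 .$$

By the usual be-the-leader induction, the look-ahead predictions $q^+$ have cumulative loss at most that of any $w\in\Delta$ plus $2R_p$. Hence, for every measurable weight function $w(\cdot)$,
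$$2\int_0^1\sum_{i\le t}\big[\mathsf E\ell_p(X_{i,p};M_i)-\ell_p(w(p)'\hat X_i(p);M_i)\big]dp\le CB_t+\frac12\sum_{i\le t}D(X_i,\tilde F_i). \tag{15}$$
When $\tilde F_i$ is the pool of $X_i$ and $M_i=1_{Y_i}$, identity (3) turns (15) into claim (i).

*Step 3: risk.* Let $M_i=2\cdot1_{Y_i}-\tilde F_i$. For the analysis only, run (8) also with $M_i^\circ=2F_i-M_i$, which takes values in $[-2,3]$. Call its curves $X_i^\circ$ and its pools $G_i^\circ$. The difference $U_i=\tilde F_i-G_i^\circ$ is predictable.

Add (15) for the two runs, with the same $\tilde F_i$ and with $w(\cdot)$ optimal in (1). Use $M_i+M_i^\circ=2F_i$, identity (3), and $D(X_i^\circ,\tilde F_i)\ge\|U_i\|_2^2$ from (4). This gives
$$\mathcal E_{t,\mathrm{conv}}\le CB_t+\sum_{i\le t}\big[2\langle1_{Y_i}-F_i,U_i\rangle-\tfrac14\|U_i\|_2^2\big]. \tag{16}$$
The inner products are martingale differences with range at most $\|U_i\|_1$.

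By (7) and Markov's inequality, $|U_i(u)|\le C(|u-\mu_i|/\sigma_i)^{-3/2}$. Splitting the integral at $|u-\mu_i|=a\sigma_i$ gives
$$\|U_i\|_1\le\sqrt{2a\sigma_i}\,\|U_i\|_2+C\sigma_i/\sqrt a.$$
Optimizing over $a>0$ yields $\|U_i\|_1^2\le C\sigma_i^{3/2}\|U_i\|_2$. By (H), with probability at least $1-e^{-x}$, the sum in (16) is at most
$$\frac{2x}\lambda+\sum_{i\le t}\Big[C\lambda\sigma_i^{3/2}\|U_i\|_2-\tfrac14\|U_i\|_2^2\Big]\le\frac{2x}\lambda+C\lambda^2\sum_{i\le t}\sigma_i^3 .$$
The choice $\lambda=\sqrt K/R$ proves (ii). ∎
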